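# A logarithmic barrier for Ishikawa-type schemes with constant coefficients, and its removal by one stored value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be an $L$-Lipschitzian pseudocontractive mapping, $A$ an inverse strongly monotone mapping and $B$ a maximal monotone mapping in a real Hilbert space. Shahzad and Zegeye approximate the minimum-norm point of $F(T)\cap(A+B)^{-1}(0)$ by averaging an Ishikawa step with a forward-backward step and multiplying by $1-\alpha_n$. We study the worst residual of the $n$th iterate over normalized problems of all dimensions. For $L>1$, constant weights and power-law $\alpha_n$, it lies between two powers of $1/\log n$. Replace the Ishikawa step by any explicit step that has constant real coefficients and uses finitely many evaluations of $T$ alone, and let $\alpha_n$ decrease to zero in any manner. For $L>1$ there is still a problem on which $\|x_n-Tx_n\|$ exceeds a power of $1/\log n$ infinitely often. In contrast, we show that it is enough to replace $Tx_n$ by the stored value $Ty_{n-1}$. With $\alpha_n=2/(n+3)$ and one further restriction on the weights, the resulting scheme converges strongly, evaluates $T$ once per iteration, and has residual of the sharp order $n^{-1/2}$.

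**MSC:** 47H05; 47H09; 47J25

**Keywords:** pseudocontractive mappings; monotone mappings; Ishikawa iteration; rate of asymptotic regularity

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is *pseudocontractive* if
$$\|Tx-Ty\|^2\le\|x-y\|^2+\|(I-T)x-(I-T)y\|^2,\qquad x,y\in C, \tag{1.1}$$
or equivalently if $I-T$ is monotone. A mapping $A:C\to H$ is *$\mu$-inverse strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ on $C$. Let $B$ be maximal monotone with domain in $C$, and let $0<\lambda<2\mu$. Then $T_\lambda=(I+\lambda B)^{-1}(I-\lambda A)$ is a nonexpansive self-mapping of $C$ with fixed point set $(A+B)^{-1}(0)$. We write
$$M=I-T,\qquad Q=I-T_\lambda,\qquad \mathcal F=F(T)\cap(A+B)^{-1}(0).$$

The Mann iteration can fail for a Lipschitzian pseudocontraction [1]. Ishikawa's iteration [2], which evaluates $T$ twice, converges when $C$ is compact. For nonexpansive $T$, Takahashi *et al.* [3] gave a scheme converging strongly to a point of $\mathcal F$. Shahzad and Zegeye [4] used the Ishikawa step to reach the pseudocontractive case. With constant weights their result reads as follows.

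**Theorem SZ** [4] *Let $T$ be an $L$-Lipschitzian pseudocontraction, let $A,B,\lambda$ be as above, and let $\mathcal F\ne\emptyset$. Suppose that*
$$\theta,\delta,\gamma>0,\qquad \theta+\delta+\gamma=1,\qquad \delta+\gamma\le\beta<\frac1{1+\sqrt{1+L^2}}, \tag{1.2}$$
*and that $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$. Then, for $x_0\in C$, the iterates*
$$y_n=(1-\beta)x_n+\beta Tx_n,\qquad x_{n+1}=P_C\big[(1-\alpha_n)(\theta x_n+\delta Ty_n+\gamma T_\lambda x_n)\big] \tag{1.3}$$
*converge strongly to the minimum-norm point $x^*$ of $\mathcal F$.*

Fix $L\ge1$ and $\mu>0$. By a *problem* we mean data $(H,C,T,A,B,x_0)$ as in Theorem SZ. It is *normalized* if $\|x_0\|\le1$ and $\|x^*\|\le1$, which can always be arranged by a dilation. The *residual* at $x$ is
$$r(x)=\big(\|x-Tx\|^2+\|x-T_\lambda x\|^2\big)^{1/2}.$$

Theorem SZ gives no estimate of $r(x_n)$. For a single mapping, much is known. Leuştean *et al.* [5] obtained a modulus of liminf and a rate of metastability for Ishikawa's iteration. Körnlein and Kohlenbach [6] obtained polynomial residual bounds for Bruck's iteration. The extragradient method [7] has residual $O(n^{-1/2})$ at the $n$th iterate, although its update need not be nonexpansive [8]. Anchored methods achieve $O(1/n)$ [9–12]. One might therefore expect a polynomial rate for (1.3), at least after the Ishikawa step has been replaced by a better one.

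**Question.** *Is there an explicit step for $T$ which, put in the place of the Ishikawa step in (1.3), makes $r(x_n)$ decay like a power of $n$?*

For $C=H$, the general scheme of this kind with constant real coefficients is
$$y_n^i=x_n-\sum_{j<i}a_{ij}My_n^j\quad(1\le i\le s),\qquad x_{n+1}=(1-\alpha_n)\Big(x_n-\sum_{i=1}^sb_iMy_n^i-\gamma Qx_n\Big). \tag{1.4}$$
Scheme (1.3) is the case $s=2$, $a_{21}=\beta$, $b=(\delta\beta,\delta)$. More generally, (1.4) covers $(1-\gamma)\Psi+\gamma T_\lambda$ for every $\Psi$ built from $I$ and $T$ by finitely many compositions and affine combinations. This includes the Mann, Noor [13] and extragradient steps and all their multistep versions.

We show that for $L>1$ and nonincreasing $\alpha_n\to0$, every scheme (1.4) fails: none has a rate better than a power of $1/\log n$ (Theorem 3.1 and Corollary 3.2). With power-law $\alpha_n$, scheme (1.3) does have a rate of this form (Corollary 3.4).

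The answer changes if one vector is carried over between iterations. Put $y_{-1}=x_0$ and
$$y_n=(1-\beta)x_n+\beta Ty_{n-1},\qquad x_{n+1}=P_C\big[(1-\alpha_n)(\theta x_n+\delta Ty_n+\gamma T_\lambda x_n)\big]. \tag{1.5}$$
If (1.2) holds, $2\delta<\beta(1-L\beta)^2$ and $\alpha_n=2/(n+3)$, then $x_n\to x^*$ and $r(x_n)=O(n^{-1/2})$ (Theorem 3.5).

## 2 Preliminaries

The letters $c$ and $K$ denote positive constants that may change from line to line. They depend only on $L$, $\mu$ and the parameters of the scheme. We use the identity
$$\Big\|\sum_it_ix_i\Big\|^2=\sum_it_i\|x_i\|^2-\sum_{i<j}t_it_j\|x_i-x_j\|^2,\qquad \sum_it_i=1. \tag{2.1}$$

**Lemma 2.1** [14] *Let $F_n\ge0$ satisfy $F_{n+1}\le(1-t_n)F_n+t_n\rho_n$ for large $n$, where $t_n\in(0,1)$, $t_n\to0$, $\sum t_n=\infty$ and $\limsup\rho_n\le0$. Then $F_n\to0$.*

**Lemma 2.2** [15] *The fixed point set of a continuous pseudocontraction $T:C\to C$ is closed and convex. If $x_n\rightharpoonup x$ in $C$ and $x_n-Tx_n\to0$, then $Tx=x$.*

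The next two lemmas let a monotone mapping behave differently at the $s$ inner points of (1.4). The idea of separating these points and assigning independent derivatives to them comes from the theory of B-stability of Runge–Kutta methods [16, 17]. Here we also need a small Lipschitz constant and prescribed values on whole cones.

**Lemma 2.3** *Let $(a_{ij})$ be a strictly lower triangular $s\times s$ matrix with distinct rows, and let $\varepsilon>0$. There are distinct numbers $\sigma_1=0,\sigma_2,\dots,\sigma_s\in[-\frac12,\frac12]$ and a continuous function $\varphi:\mathbb R\to\mathbb R$ with finitely many affine pieces such that:*

(i) *$\varphi$ is affine near each $\sigma_i$, $\varphi(0)>0$, and $\sigma_i=-\sum_{j<i}a_{ij}\varphi(\sigma_j)$;*

(ii) *each piece has slope in $[6\varepsilon,7\varepsilon]$ and intercept in $[-\varepsilon,\varepsilon]$.*

*Proof* We choose $h_1>0,h_2,\dots,h_s$ in turn and put $\sigma_i=-\sum_{j<i}a_{ij}h_j$. We require all quotients $(h_i-h_j)/(\sigma_i-\sigma_j)$ to lie in $(6\varepsilon,7\varepsilon)$. If $\sigma_i$ differs from its predecessors, piecewise linear interpolation shows that the admissible $h_i$ form a nonempty open set.

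For each pair of rows $k,l$ whose last differing entry is in column $i$, exactly one value of $h_i$ would give $\sigma_k=\sigma_l$. We avoid these finitely many values. Since that column satisfies $i<\max\{k,l\}$, each $\sigma_k$ differs from its predecessors when it is reached.

Give $\varphi$ the value $h_i$ at $\sigma_i$ and slope $13\varepsilon/2$ on a small interval around $\sigma_i$. Join these pieces linearly and prolong the two outer ones. If the intervals are small, all slopes are admissible. Finally replace $\varphi(t)$ by $a\varphi(t/a)$ and $\sigma_i$ by $a\sigma_i$, with $a>0$ small. □

**Lemma 2.4** *In the setting of Lemma 2.3 there is $\iota>0$ with the following property. Let $D_1,\dots,D_s$ be monotone linear operators of norm at most $\varepsilon$ on a real Hilbert space $E$. Then some monotone $15\varepsilon$-Lipschitzian mapping $G$ on $E\times\mathbb R^2$ agrees, for each $i$, with the linear mapping*
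$$G^i(\zeta,f,\xi)=\big(D_i\zeta,\ 6\varepsilon f,\ \varphi(\sigma_i)f+\varphi'(\sigma_i)(\xi-\sigma_if)\big)$$
*on the cone $\|\zeta\|+|\xi-\sigma_if|\le\iota f$. In particular, $G(0)=0$.*

*Proof* Take $\iota\le1/6$ so small that the intervals $[\sigma_i-3\iota,\sigma_i+3\iota]$ are disjoint and $\varphi$ is affine on each. Put
$$\rho=\rho(f,\xi)=\sum_i\big(3\iota f-|\xi-\sigma_if|\big)_+ .$$
At most one term is nonzero, and $\rho$ is $\sqrt2$-Lipschitzian. Let $i$ be the index of that term, chosen arbitrarily if $\rho=0$. With $P_\rho$ the projection of $E$ onto the ball of radius $\rho$ about $0$, define
$$X=4(\zeta-P_{\rho/2}\zeta)+\varepsilon^{-1}D_iP_\rho\zeta,\qquad G(\zeta,f,\xi)=\big(\varepsilon X,\ 6\varepsilon f,\ |f|\varphi(\xi/|f|)\big).$$
The last component is extended by continuity to $f=0$. Then $G$ is continuous. On the $i$th cone we have $\rho\ge2\iota f\ge2\|\zeta\|$, so $G=G^i$ there.

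A line segment splits into finitely many intervals on each of which $i$ is fixed, $\rho$ and the last component of $G$ are affine, and one of the three cases below holds. Denote derivatives along the segment by dots. For $\zeta\ne0$ put $\hat\zeta=\zeta/\|\zeta\|$ and $t=\langle\hat\zeta,\dot\zeta\rangle$, so that
$$(\rho\hat\zeta)^{\boldsymbol\cdot}=\dot\rho\,\hat\zeta+\frac{\rho}{\|\zeta\|}(\dot\zeta-t\hat\zeta).$$

- If $\|\zeta\|\le\rho/2$, then $X=\varepsilon^{-1}D_i\zeta$ and $\langle\dot X,\dot\zeta\rangle\ge0$.
- If $\rho/2<\|\zeta\|\le\rho$, then $X=4\zeta-2\rho\hat\zeta+\varepsilon^{-1}D_i\zeta$ and $\langle\dot X,\dot\zeta\rangle\ge4t^2-2\dot\rho t\ge-\dot\rho^2/4$.
- If $\|\zeta\|>\rho$, then $X=4\zeta-(2I-\varepsilon^{-1}D_i)\rho\hat\zeta$ and $\langle\dot X,\dot\zeta\rangle\ge\|\dot\zeta\|^2-3|\dot\rho|\|\dot\zeta\|\ge-9\dot\rho^2/4$.

Thus the first component contributes at least $-\frac92\varepsilon(\dot f^2+\dot\xi^2)$ to $\langle\dot G,(\dot\zeta,\dot f,\dot\xi)\rangle$. By Lemma 2.3(ii), the other two contribute at least $5\varepsilon(\dot f^2+\dot\xi^2)$. Integration shows that $G$ is monotone. The Lipschitz bound holds because $\|\dot X\|\le5\|\dot\zeta\|+3|\dot\rho|$ and the last two components form an $8\varepsilon$-Lipschitzian mapping. □

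## 3 Main results

**Theorem 3.1** *Let $L>1$, $0<\lambda<2\mu$ and $\gamma\in(0,1)$. Let $s\ge1$ and the real coefficients $a_{ij},b_i$ be arbitrary. Let $\{\alpha_n\}\subset[0,1)$ be nonincreasing with limit $0$. Then there are $c,\varkappa>0$ such that, for every large $N$, some normalized problem with $C=H$, $B=0$ and $A$ affine makes the iterates (1.4) satisfy*
$$\|x_N-Tx_N\|^2\ge c\,\frac{1+N\alpha_N}{1+\sum_{n<N}\alpha_n}\,(\log N)^{-\varkappa}. \tag{3.1}$$

*Proof* Put $a_{ij}=0$ for $j\ge i$. If two rows of $(a_{ij})$ coincide, so do the corresponding inner points, and we merge them. We may therefore assume that the rows are distinct. Note that the fraction in (3.1) is at most $1$.

**Case 1.** Suppose that $b_i\ge0$ and $b_ia_{ij}\le0$ for all $i,j$. Take $A=0$. If $b=0$, take $H=\mathbb R$, $T\equiv1$ and $x_0=0$; then $\|x_n-Tx_n\|=1$ for all $n$. Otherwise take $H=\mathbb C$ as a real space, $Mx=\mathrm i\varepsilon x$ and $x_0=1$. Then $x_{n+1}=(1-\alpha_n)\varrho x_n$, where
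$$|\varrho|^2=1+\varepsilon^2\Big[\Big(\sum_ib_i\Big)^2-2\sum_{i,j}b_ia_{ij}\Big]+O(\varepsilon^3)>1$$
for small $\varepsilon$. Hence $\|x_n-Tx_n\|\to\infty$.

**Case 2.** Suppose that Case 1 does not hold. We construct a chain of travelling waves, each of which has about the square root of the width of the one before. As a wave arrives at the origin, it separates the inner points of (1.4), and this allows the scheme to amplify the next wave. Each link loses only a constant factor in norm, and $O(\log\log N)$ links lead to a wave of bounded width.

*Step 1: choice of coefficients.* Put $\varepsilon=(L-1)/15$ and $\Theta=\mu/(\gamma\lambda)$. We claim that there are $u_i\ge0$ and $v_i\in\mathbb R$ with $u_i+|v_i|\le\varepsilon$ and
$$\chi:=-\sum_ib_iu_i-\sum_{i,j}b_ia_{ij}v_iv_j>2\Theta\psi^2,\qquad\text{where }\psi:=\sum_ib_iv_i. \tag{3.2}$$
If some $b_i<0$, take $u_i=1$ and all other numbers zero. Otherwise $b_i>0$ and $a_{ij}>0$ for some $j<i$. Take $v_i=b_j+t$, $v_j=-b_i$ and all other numbers zero. Then $\chi\ge b_i^2a_{ij}t$ and $\psi=b_it$, so (3.2) holds for small $t>0$. The substitution $(u,v)\mapsto(a^2u,av)$, $a>0$, preserves (3.2) and gives the size condition.

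*Step 2: a linear motion.* We shall fix constants $\Lambda,\nu>0$ and then $\tau_*\ge2$, all independent of $N$. Until Step 5, the numbers $m\ge2$, $\tau_1,\dots,\tau_m\ge\tau_*$ and $\kappa\in(0,1/\tau_*]$ are arbitrary.

For $1\le k\le m$, let $Z_k$ consist of the real sequences $(z(j))_{j\in\mathbb Z}$ that are the Fourier coefficients of an $L^2(-\pi,\pi)$ function supported in $[-1/\tau_k,1/\tau_k]$. Give it the Hilbert norm
$$\|z\|^2=\sum_{j<0}z(j)^2+2\sum_{j\ge0}z(j)^2 .$$
The shift $(Sz)(j)=z(j+1)$ is a bijection of $Z_k$ with $\|Sz\|^2=\|z\|^2-z(0)^2$. Together with Parseval's identity, this gives
$$\langle z-Sz,z\rangle\ge\tfrac12z(0)^2,\qquad\|z-Sz\|\le\sqrt2\,\|z\|/\tau_k,\qquad|z(0)|\le\tau_k^{-1/2}\|z\|.$$
Put $U_k=(1+\tau_k^{-2})S$. Put $\ell_kz=z(0)$ for $k<m$, and $\ell_m=0$. Also let $Z_0=\mathbb R$, $U_0=1-\kappa^2$ and $\ell_0z=\kappa z$.

Let $Z=\bigoplus_{k=0}^mZ_k$ and $U=\bigoplus_{k=0}^m U_k$. To $z=(z_0,\dots,z_m)\in Z$ associate
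$$w_k=\omega_kz_k,\qquad f_k=\nu\ell_{k-1}z_{k-1}\qquad(1\le k\le m),$$
where $\omega_k=\Lambda/\tau_k$. The preceding estimates give
$$\langle z-Uz,z\rangle\ge\frac{\|f\|^2}{2\nu^2}-\frac{\|w\|^2}{\Lambda^2},\qquad\|z-Uz\|^2\le\frac{\kappa^2\|f\|^2}{\nu^2}+\frac{9\|w\|^2}{\Lambda^2}. \tag{3.3}$$

*Step 3: the monotone mapping.* Let $H=Z\oplus(\bigoplus_{k=1}^mZ_k)\oplus\mathbb R^m$, with elements $(z,\eta,\xi)$, and identify $z$ with $(z,0,0)$. Define
$$W(z,\eta,\xi)=\big((w_k,\eta_k),f_k,\xi_k\big)_{k=1}^m .$$
For large $\tau_*$ we have $\|W\|\le1$. For each $k$, apply Lemma 2.4 with $E=Z_k\oplus Z_k$ and $D_i(w,\eta)=(u_iw-v_i\eta,\,v_iw)$. Denote the direct sums over $k$ again by $G$ and $G^i$, and set
$$M_0=W^*GW,\qquad M^i=W^*G^iW .$$
Then $M_0$ is monotone and $(L-1)$-Lipschitzian, and $M_0(0)=0$. With the conventions $\omega_0=0$ and $f_{m+1}=0$, the $z_k$-, $\eta_k$- and $\xi_k$-components of $M^i(z,\eta,\xi)$ are
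$$\omega_k(u_iw_k-v_i\eta_k)+6\varepsilon\nu\ell_k^*f_{k+1},\qquad v_iw_k,\qquad\varphi(\sigma_i)f_k+\varphi'(\sigma_i)(\xi_k-\sigma_if_k). \tag{3.4}$$

For $z\in Z$ define, linearly in $z$,
$$y^i=(z^i,\eta^i,\xi^i)=z-\sum_{j<i}a_{ij}M^jy^j,\qquad g(z)=\sum_ib_iM^iy^i,$$
and let $w^i,f^i$ be associated with $z^i$. By (3.4) and induction on $i$,
$$\eta_k^i=-\omega_k\sum_{j<i}a_{ij}v_jz_k^j,\qquad z_k^i=\pi_i(\omega_k^2,\nu^2\ell_k^*\ell_k)z_k .$$
Here $\pi_i$ is a polynomial depending only on $(a_{ij}),u,v,\varepsilon$, with $\pi_i(0,0)=1$. In particular, $f_{k+1}^i=\pi_i(\omega_k^2,\nu^2\|\ell_k\|^2)f_{k+1}$.

Write $o(1)$ for a scalar or operator whose norm tends to $0$ as $\tau_*\to\infty$, with $\Lambda,\nu$ fixed and uniformly in the other choices. The last formulas, (3.4) and Lemma 2.3(i) give
$$\begin{aligned}w_k^i&=(1+o(1))w_k,&\qquad\eta_k^i&=-\Big(\sum_ja_{ij}v_j+o(1)\Big)w_k,\\ f_k^i&=(1+o(1))f_k,&\qquad\xi_k^i&=(\sigma_i+o(1))f_k .\end{aligned} \tag{3.5}$$
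Substituting in (3.4), we find $K_0$ independent of $\Lambda,\nu,\tau_*$ such that
$$\begin{aligned}\langle g(z),z\rangle&\le(-\chi+o(1))\|w\|^2+(K_0+o(1))\|f\|^2,\\ \|g(z)\|^2&\le(\psi^2+o(1))\|w\|^2+(K_0+o(1))\|f\|^2.\end{aligned} \tag{3.6}$$

Now suppose that
$$\|z_k\|/\tau_k\le c_0\,\ell_{k-1}z_{k-1}\qquad(1\le k\le m), \tag{3.7}$$
that is, $\|w_k\|\le c_0\Lambda f_k/\nu$. If $c_0>0$ is small and $\tau_*$ is large, (3.5) puts every component of $Wy^i$ in the $i$th cone of Lemma 2.4. Hence (3.7) implies $M_0y^i=M^iy^i$ for all $i$. In other words, the $y^i$ are then the inner points that (1.4) generates from $z$ with the mapping $M_0$.

*Step 4: the inverse strongly monotone mapping.* Put $Vz=z-Uz-g(z)$ for $z\in Z$. By (3.3) and (3.6),
$$\begin{aligned}\langle Vz,z\rangle-\Theta\|Vz\|^2\ge{}&\Big(\chi-2\Theta\psi^2-\frac{1+18\Theta}{\Lambda^2}-o(1)\Big)\|w\|^2\\&+\Big(\frac1{2\nu^2}-(1+2\Theta)K_0-o(1)\Big)\|f\|^2 .\end{aligned}$$
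Using (3.2), fix $\Lambda$ large and $\nu$ small. Then fix $c_0$ and $\tau_*$ so that Step 3 applies and both coefficients are positive. The linear mapping $I-2\Theta V:Z\to H$ is now nonexpansive. Therefore
$$A_0=\frac1{2\mu}\big(I-(I-2\Theta V)P_Z\big)$$
is linear and $\mu$-inverse strongly monotone on $H$, and $\gamma\lambda A_0=V$ on $Z$.

Let $e$ be the vector $1\in Z_0$, and set
$$Tx=x-M_0(x+e),\qquad Ax=A_0(x+e),\qquad B=0 .$$
Then $T$ is an $L$-Lipschitzian pseudocontraction. Also $-e\in\mathcal F$, so $\|x^*\|\le1$. Whenever $x_n+e$ lies in $Z$ and satisfies (3.7), scheme (1.4) reduces to
$$x_{n+1}+e=(1-\alpha_n)U(x_n+e)+\alpha_ne. \tag{3.8}$$

*Step 5: the orbit.* Put $\Sigma_N=1+\sum_{n<N}\alpha_n$ and
$$\tau_1^2=\frac{(1-\alpha_0)N}{2\Sigma_N},\qquad\tau_{k+1}=\tfrac12\sqrt{\tau_k},\qquad\kappa^2=\tfrac12\max\{\alpha_N,1/N\}.$$
Let $m$ be the last index with $\tau_m\ge\tau_*$. Since $\tau_1\to\infty$ and $\tau_1\le N$, for large $N$ we have
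$$2\le m\le1+\log_2\log_2N,\qquad\tau_{m-1}\le64\tau_*^4,\qquad\frac{1-\alpha_0}8\cdot\frac{1+N\alpha_N}{\Sigma_N}\le\kappa^2\tau_1^2\le1. \tag{3.9}$$

The even function
$$\phi(t)=\int_0^1(1-u)^2\cos(tu)\,du=\frac{2(t-\sin t)}{t^3}$$
satisfies $c_1e^{-|t|}\le\phi(t)\le K/(1+t^2)$ for some $c_1>0$. The sequence $\phi_k=(\phi(j/\tau_k))_j$ belongs to $Z_k$, and all its shifts have norm at most $K_1\sqrt{\tau_k}$, with $K_1$ absolute. For a small constant $c_2>0$ put $R_0=\kappa$ and $R_k=c_2\sqrt{\tau_k}\,R_{k-1}$. Since $\tau_{k-1}=4\tau_k^2$ for $k\ge2$,
$$R_k^2\tau_k=4(c_2/2)^{2k}\kappa^2\tau_1^2\qquad(k\ge1). \tag{3.10}$$

Let $\Pi_n=\prod_{j=n}^{N-1}(1-\alpha_j)^{-1}$. For $0\le n\le N$ define $x_n+e=(z_{0,n},\dots,z_{m,n})$ by
$$z_{0,0}=1,\qquad z_{0,n+1}=(1-\alpha_n)(1-\kappa^2)z_{0,n}+\alpha_n,\qquad z_{k,n}=\Pi_nR_kU_k^{\,n-N}\phi_k\quad(k\ge1).$$
This sequence satisfies (3.8). It is therefore the orbit of (1.4), provided that it satisfies (3.7), which we now check.

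First, $\frac12\le z_{0,n}\le1$. If $2\kappa^2=\alpha_N$, this follows by induction from $\kappa^2\le\alpha_n$. If $2\kappa^2=1/N$, it follows from $z_{0,n}\ge(1-\kappa^2)^n$. Next put $h=N-n$. Monotonicity of $\{\alpha_n\}$ gives
$$\Pi_n\le e^{h/(2\tau_1^2)}\le(1+\tau_1^{-2})^h,$$
and hence $\|z_{k,n}\|\le K_1R_k\sqrt{\tau_k}$ for all $k\ge1$. In particular $\|z_{1,n}\|/\tau_1\le K_1c_2\kappa$, while $\ell_0z_{0,n}\ge\kappa/2$. For $k\ge2$,
$$\frac{\|z_{k,n}\|}{\tau_k}\le K_1c_2\Pi_nR_{k-1}e^{-h/(2\tau_k^2)},\qquad\ell_{k-1}z_{k-1,n}\ge c_1\Pi_nR_{k-1}e^{-2h/\tau_{k-1}},$$
and the two exponents are equal. Thus (3.7) holds for all $n\le N$ once $c_2$ is small. By (3.9) and (3.10), a small $c_2$ also gives $\|x_0\|^2\le K_1^2\sum_{k\ge1}R_k^2\tau_k\le1$. So the problem is normalized.

Finally, by (3.4) with $i=1$, the $\xi_m$-component of $x_N-Tx_N$ equals $\varphi(0)\nu R_{m-1}\phi(0)$. Hence
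$$\|x_N-Tx_N\|^2\ge c\,(c_2/2)^{2m}\kappa^2\tau_1^2/\tau_{m-1},$$
and (3.9) yields (3.1). □

The problem in Theorem 3.1 depends on $N$. A direct sum removes this dependence.

**Corollary 3.2** *Under the hypotheses of Theorem 3.1, there are $\varkappa'>0$ and a single problem, with $C=H$ separable, $B=0$ and $A$ affine, for which the iterates (1.4) satisfy $\|x_n-Tx_n\|\ge(\log n)^{-\varkappa'}$ for infinitely many $n$.*

*Proof* The fraction in (3.1) is at least $(\log N)^{-2}$ infinitely often. Otherwise $\Sigma_{N+1}\le\Sigma_N(1+N^{-1}(\log N)^{-2})$ for large $N$. Then $\Sigma_N$ would be bounded and the fraction bounded below, a contradiction.

Choose large indices $N_j\ge2^j$ with this property. Dilate the problem belonging to $N_j$ by the factor $1/j$, and take the Hilbert direct sum. The summed mappings are well defined and have the same constants $L,\mu$, because the dilated solutions are square summable. The dilated starting points are square summable too. The scheme acts on each summand separately, so
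$$\|x_{N_j}-Tx_{N_j}\|^2\ge cj^{-2}(\log N_j)^{-\varkappa-2}\ge c(\log N_j)^{-\varkappa-4}. \qquad\square$$

We next show that (1.3) has a uniform rate, so that the logarithmic form of the barrier is the right one.

**Theorem 3.3** *Assume (1.2), and let $\{\alpha_n\}\subset[0,1)$ be nonincreasing. There are $K,\varkappa_0>0$ such that, on every normalized problem, the iterates (1.3) satisfy $r(x_N)\le K(\log w)^{-\varkappa_0}$ whenever $w:=\min\{N/2,\,1/\alpha_{\lfloor N/2\rfloor}\}\ge4$.*

*Proof* Put $Yx=(1-\beta)x+\beta Tx$, $\Phi x=\theta x+\delta TYx+\gamma T_\lambda x$ and $v(x)=(Mx,\,x-TYx,\,Qx)\in H^3$. Then $\|v(x)\|\le Kr(x)$. Consider the bounded quadratic form
$$\Gamma(a,g,q)=2\delta\beta\langle a,g-\beta a\rangle+\gamma\|q\|^2-\|\delta g+\gamma q\|^2 .$$

Let $d=x-x'$ and $(a,g,q)=v(x)-v(x')$. Monotonicity of $M$ at $x,x'$ and at $Yx,Yx'$ gives $\langle a,d\rangle\ge0$ and $\langle g-\beta a,d-\beta a\rangle\ge0$. Thus $\langle g,d\rangle\ge\beta\langle a,g-\beta a\rangle$. Also $2\langle q,d\rangle\ge\|q\|^2$. Since $\Phi x-\Phi x'=d-\delta g-\gamma q$, we obtain
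$$\|\Phi x-\Phi x'\|^2\le\|x-x'\|^2-\Gamma\big(v(x)-v(x')\big).$$

If instead $(a,g,q)=v(x)$, then $\|g-a\|\le L\beta\|a\|$. Moreover $\|\delta g+\gamma q\|^2\le\beta(\delta\|g\|^2+\gamma\|q\|^2)$. As in the basic estimate of [4], it follows that
$$\Gamma(v(x))\ge\delta\beta(1-2\beta-L^2\beta^2)\|a\|^2+\gamma(1-\beta)\|q\|^2\ge c\,r(x)^2 .$$
Expanding $\Gamma(v(x)-v(x'))$ and applying Young's inequality, we get
$$\|\Phi x-\Phi x'\|^2\le\|x-x'\|^2-c\,r(x)^2+K\,r(x')^2 . \tag{3.11}$$

Taking $x'=x^*$ and using induction gives $\|x_n-x^*\|\le2$. Since $\Phi x_n\in C$, we also have $\|x_{n+1}-\Phi x_n\|\le3\alpha_n$. Write $r_n=r(x_n)$. For $n,n'>N-w$ we therefore have
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-cr_n^2+K/w,\qquad\|x_{n+1}-x_n\|^2\le Kr_n^2+K/w, \tag{3.12}$$
$$\|x_{n+1}-x_{n'+1}\|^2\le\|x_n-x_{n'}\|^2-cr_n^2+Kr_{n'}^2+K/w. \tag{3.13}$$

Let $E(h)=\sum_{N-h<n\le N}r_n^2$. By (3.12), $E(h)\le K$ for $h\le w$. Let $h\ge1$ be an integer with $h'=h^2+h\le w$, and split $(N-h',N-h]$ into $h$ blocks of length $h$. On one block, say $[l-h,l)$, the sum of the $r_n^2$ is at most $(E(h')-E(h))/h$. By (3.12) and the Cauchy–Schwarz inequality,
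$$\|x_l-x_{l-h}\|^2\le K(E(h')-E(h))+Kh^2/w.$$
Sum (3.13) over $l\le n\le N$ with $n'=n-h$. This gives $cE(h)\le K(E(h')-E(h))+Kh^2/w$. Hence, for a constant $\vartheta\in(0,1)$,
$$E(h)\le\vartheta E(h^2+h)+Kh^2/w .$$

Let $h_0=1$ and $h_{k+1}=h_k^2+h_k$, so that $h_k<2^{2^k}$ and $\sum_{j<k}h_j^2<h_k$. For the largest $k$ with $2^{2^k}\le\sqrt w$, we get $r_N^2=E(1)\le K\vartheta^k+Kw^{-1/2}$. Since $2^k>\frac14\log_2w$, the assertion follows. □

For power-law $\alpha_n$, the fraction in (3.1) is at least $c/\log N$, and $\log w\ge c\log N$. Theorems 3.1 and 3.3 then give the following.

**Corollary 3.4** *Let $L>1$, assume (1.2), and let $\alpha_n=a(n+n_0)^{-p}<1$ with $a\ge0$, $n_0\ge1$ and $0<p\le1$. There are $\varkappa_1,\varkappa_2>0$ such that, for large $N$, the supremum of $r(x_N)$ for scheme (1.3) over all normalized problems lies between $(\log N)^{-\varkappa_1}$ and $(\log N)^{-\varkappa_2}$.*

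We turn to the scheme with a stored value.

**Theorem 3.5** *Assume (1.2), $2\delta<\beta(1-L\beta)^2$ and $\alpha_n=2/(n+3)$. On every problem, the iterates (1.5) converge strongly to $x^*$. On every normalized problem,*
$$\|x_{n+1}-x_n\|\le K/n,\qquad r(x_n)\le K/\sqrt n\qquad(n\ge1).$$

*Proof* We may assume that the problem is normalized. Put
$$\varrho=L\beta<1,\qquad \eta=\frac\beta{1-\beta}<1,\qquad t_n=Ty_n,\qquad v_n=\theta x_n+\delta t_n+\gamma T_\lambda x_n.$$
Note that $\delta+\gamma<\frac12$ and $\delta\eta<\frac14$. By Lipschitz continuity, any fixed number of initial iterates is bounded by a constant. It therefore suffices to work beyond a threshold that depends only on the parameters.

*Step 1: comparison with an implicit step.* For $x\in C$, Banach's theorem gives a unique $Jx\in C$ with $Jx=(1-\beta)x+\beta TJx$. Put $Rx=x-TJx$. Then $Jx=x-\beta Rx$ and $MJx=(1-\beta)Rx$. Monotonicity of $M$ yields
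$$\langle Rx-Rx',x-x'\rangle\ge\beta\|Rx-Rx'\|^2 . \tag{3.14}$$

Let $\bar x_{-1}=x_0$ and $\bar x_n=(1-\beta)x_n+\beta\bar x_{n-1}$. Define
$$p_n=(y_n-J\bar x_n)/\beta,\qquad e_n=TJ\bar x_n-t_n,$$
so that $\|e_n\|\le\varrho\|p_n\|$. Let $d_n,\bar d_n,u_n,q_n$ be the increments, from index $n-1$ to index $n$, of $x_n,\bar x_n,R\bar x_n,Qx_n$ respectively. Put $h_n=\bar d_n-d_n$.

We have $y_n=\bar x_n-\beta(\bar x_{n-1}-t_{n-1})$ and $t_n=\bar x_n-R\bar x_n-e_n$. Hence, for $n\ge1$,
$$p_n=u_n-e_{n-1},\qquad t_n-t_{n-1}=\bar d_n-p_n-e_n,\qquad\bar d_{n-1}=d_n+h_n/\beta. \tag{3.15}$$
Consequently
$$z_n:=v_n-v_{n-1}+\delta e_n=d_n+\delta h_n-\delta p_n-\gamma q_n .$$

*Step 2: the increments.* From (3.14), (3.15), nonexpansiveness of $T_\lambda$ and convexity of $\|\cdot\|^2$, we obtain
$$\begin{aligned}
2\langle d_n,h_n\rangle&=\eta\big(\|\bar d_{n-1}\|^2-\|\bar d_n\|^2\big)-(1+\beta^{-1})\|h_n\|^2,\\
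-2\langle d_n,p_n\rangle&\le2\langle d_n,e_{n-1}\rangle-\beta\|u_n\|^2+\beta^{-1}\|h_n\|^2,\\
-2\langle d_n,q_n\rangle&\le-\|q_n\|^2,\\
\|\delta h_n-\delta p_n-\gamma q_n\|^2&\le\frac{\delta^2}{1/2-\gamma}\|h_n\|^2+2\delta^2\|p_n\|^2+\gamma\|q_n\|^2,\\
\|u_n\|^2&\ge(1-\varrho)\big(\|p_n\|^2-\varrho\|p_{n-1}\|^2\big).
\end{aligned}$$
Let $\omega=\delta\beta(1-\varrho)-2\delta^2$. The hypothesis on $\delta$ gives $\omega>\delta\beta\varrho(1-\varrho)>\delta^2\varrho^2$. Define
$$V_n=\|d_n\|^2+2\delta\langle d_n,e_{n-1}\rangle+\delta\eta\|\bar d_{n-1}\|^2+\omega\|p_{n-1}\|^2,\qquad D_n=\|h_n\|^2+\|p_{n-1}\|^2 .$$
Expanding $\|z_n\|^2$ and inserting the five relations gives
$$\|z_n\|^2+\delta\eta\|\bar d_n\|^2+\omega\|p_n\|^2\le V_n-cD_n . \tag{3.16}$$
Since $\omega>\delta^2\varrho^2$ and $\delta\eta<\frac14$, there is also a constant $K_2$ with
$$c\big(\|d_n\|^2+\|\bar d_{n-1}\|^2+D_n\big)\le V_n\le\tfrac54\|d_n\|^2+K_2D_n . \tag{3.17}$$

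Firm nonexpansiveness of $P_C$ gives
$$\|d_{n+1}\|^2\le\big\langle d_{n+1},(1-\alpha_n)(z_n-\delta e_n)+(\alpha_{n-1}-\alpha_n)v_{n-1}\big\rangle .$$
Multiply by $2/(1-\alpha_n)=2+4/(n+1)$ and use $2\langle d_{n+1},z_n\rangle\le\|d_{n+1}\|^2+\|z_n\|^2$. The result is
$$\Big(1+\frac4{n+1}\Big)\|d_{n+1}\|^2+2\delta\langle d_{n+1},e_n\rangle\le\|z_n\|^2+\frac{4\|v_{n-1}\|\,\|d_{n+1}\|}{(n+1)^2}.$$
By (3.16) and Young's inequality,
$$V_{n+1}+\frac{15}{4(n+1)}\|d_{n+1}\|^2\le V_n-cD_n+\frac{16\|v_{n-1}\|^2}{(n+1)^3}.$$

Put $\tilde V_n=V_n-3K_2D_n/(n+3)$. By (3.17), for large $n$ we have $\tilde V_n\ge V_n/2$ and
$$\frac{n+4}{n+1}\,\tilde V_{n+1}\le\tilde V_n+\frac{16\|v_{n-1}\|^2}{(n+1)^3}.$$
Multiply by $(n+1)(n+2)(n+3)$ and sum. Using (3.15) and (3.17), we conclude that
$$\|d_{n+1}\|^2+\|t_n-t_{n-1}\|^2\le KV_{n+1}\le\frac K{n^2}\Big(1+\max_{j<n}\|v_j\|^2\Big). \tag{3.18}$$

*Step 3: boundedness and the residual.* Put
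$$F_n=\|x_n-x^*\|^2+\delta\eta\|t_{n-1}-x^*\|^2,\qquad E_n=\|x_n-t_n\|^2+\|Qx_n\|^2,\qquad\Delta_n=\|t_n-t_{n-1}\|^2 .$$
By (1.1), $\|t_n-x^*\|^2\le\|y_n-x^*\|^2+\|y_n-t_n\|^2$. Expand both terms by (2.1) and divide by $1-\beta$:
$$(1+\eta)\|t_n-x^*\|^2\le\|x_n-x^*\|^2+\eta\|t_{n-1}-x^*\|^2+\|x_n-t_n\|^2+\eta\Delta_n-2\beta\|x_n-t_{n-1}\|^2 .$$
Again by (2.1),
$$\|v_n-x^*\|^2\le(1-\delta)\|x_n-x^*\|^2+\delta\|t_n-x^*\|^2-\theta\delta\|x_n-t_n\|^2-\theta\gamma\|Qx_n\|^2 .$$
Add $\delta$ times the first inequality to the second. Since $1-\theta\le\beta$ and $2\|x_n-t_{n-1}\|^2\ge\frac32\|x_n-t_n\|^2-6\Delta_n$, we get
$$\|v_n-x^*\|^2+\delta\eta\|t_n-x^*\|^2\le F_n-cE_n+K\Delta_n .$$

We also have $F_n\le2\|v_n-x^*\|^2+K(E_n+\Delta_n)$, because $1+\delta\eta<2$. Moreover, (2.1) gives
$$\|x_{n+1}-x^*\|^2\le(1-\alpha_n)\|v_n-x^*\|^2+\alpha_n\rho_n,\qquad\rho_n:=\|x^*\|^2-(1-\alpha_n)\|v_n\|^2\le1 .$$
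Combining these three estimates, we obtain for large $n$
$$F_{n+1}\le(1-\alpha_n/2)F_n+\alpha_n\rho_n-cE_n+K\Delta_n . \tag{3.19}$$

Let $\hat F_n=\max\{2,F_0,\dots,F_n\}$. Since $\|v_j\|^2\le K\hat F_{j+1}$, (3.18) gives $\Delta_n\le K\hat F_n/n^2$. Then (3.19) gives $\hat F_{n+1}\le(1+K/n^2)\hat F_n$, so $F_n\le K$.

Now (3.18) shows that $\|d_{n+1}\|^2+\Delta_n\le K/n^2$. Hence $|F_{n+1}-F_n|\le K/n$, and (3.19) yields $E_n\le K/n$. Finally,
$$\|x_n-Tx_n\|\le\|x_n-t_n\|+\varrho\|x_n-t_{n-1}\|\le2\|x_n-t_n\|+\sqrt{\Delta_n}, \tag{3.20}$$
and so $r(x_n)^2\le K/n$.

*Step 4: strong convergence.* We have $v_n-x_n\to0$ and $r(x_n)\to0$. By Lemma 2.2, applied to $T$ and to $T_\lambda$, every weak cluster point of $\{v_n\}$ lies in $\mathcal F$. Therefore $\liminf\|v_n\|\ge\|x^*\|$, which means $\limsup\rho_n\le0$. Since $\Delta_n/\alpha_n\to0$, (3.19) and Lemma 2.1 give $F_n\to0$. □

When only $T$ is present, the rate improves.

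**Corollary 3.6** *Let $T:C\to C$ be an $L$-Lipschitzian pseudocontraction with $F(T)\neq\emptyset$. Let $0<\beta<1/(1+\sqrt{1+L^2})$ and $0<2\delta<\beta(1-L\beta)^2$. For $y_{-1}=x_0\in C$, the iterates*
$$y_n=(1-\beta)x_n+\beta Ty_{n-1},\qquad x_{n+1}=P_C\Big[\frac{n+1}{n+3}\big((1-\delta)x_n+\delta Ty_n\big)\Big]$$
*converge strongly to the minimum-norm fixed point of $T$, and $\|x_n-Tx_n\|=O(1/n)$.*

*Proof* Take $\gamma=\beta/2$, $A=0$ and $B=N_C$, the normal cone of $C$. Then $T_\lambda=I$ on $C$, so
$$\delta\|x_n-t_n\|=\|x_n-v_n\|\le\|d_{n+1}\|+\alpha_n\|v_n\|=O(1/n).$$
Now apply (3.20). □

**Remark 3.7** The order $n^{-1/2}$ in Theorem 3.5 is sharp, by a chain example of the kind used in [18]. Let $C=H=\mathbb R^d$, $T(\xi_1,\dots,\xi_d)=(\xi_d,\xi_1,\dots,\xi_{d-1})$, $A=0$ and $x_0=0$. Let $B$ be the normal cone of the hyperplane $\xi_1=d^{-1/2}$. This problem is normalized. Each evaluation of $T$ reaches at most one new coordinate, so for $d=n+3$ the last coordinate of $x_n$ vanishes. If $\xi_1$ is its first coordinate, then
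$$r(x_n)^2\ge\xi_1^2+(\xi_1-d^{-1/2})^2\ge\frac1{2(n+3)}.$$

## 4 Applications

Let $\mathrm{VI}(C,A)$ be the set of $u\in C$ with $\langle Au,v-u\rangle\ge0$ for all $v\in C$. For $B=N_C$ we have $T_\lambda=P_C(I-\lambda A)$ and $(A+B)^{-1}(0)=\mathrm{VI}(C,A)$. The problem in Corollary 3.2 is of this type, since $N_H=0$. Theorem 3.5 and Corollary 3.2 thus compare the two schemes at identical parameters.

**Theorem 4.1** *Let $L>1$ and $0<\lambda<2\mu$, let the parameters be as in Theorem 3.5, and let $T_\lambda=P_C(I-\lambda A)$.*

(i) *Let $T:C\to C$ be an $L$-Lipschitzian pseudocontraction and $A$ a $\mu$-inverse strongly monotone mapping with $F(T)\cap\mathrm{VI}(C,A)\ne\emptyset$. Then the iterates (1.5) converge strongly to the minimum-norm point of this set, and*
$$\|x_n-Tx_n\|+\|x_n-P_C(x_n-\lambda Ax_n)\|=O(n^{-1/2}).$$

(ii) *For some such data, the iterates (1.3) satisfy $\limsup_n n^p\|x_n-Tx_n\|=\infty$ for every $p>0$.*

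A mapping $S$ is nonexpansive exactly when $I-S$ is $\frac12$-inverse strongly monotone. Taking $\mu=\frac12$ and $A=I-S$ gives the next statement.

**Corollary 4.2** *For $0<\lambda<1$, both parts of Theorem 4.1 hold for common fixed points of $T$ and a nonexpansive mapping $S:C\to C$, with $T_\lambda=(1-\lambda)I+\lambda S$. In part* (ii), *$S$ can be taken affine.*

**Remark 4.3** For constant weights, $L>1$ and power-law $\alpha_n$, Corollary 3.4 adds two-sided residual bounds to Theorem 3.1 of Shahzad and Zegeye [4]. Gorbunov *et al.* [8] showed that an extragradient update can expand distances and still give a polynomial rate. Corollary 3.2 shows that such a rate does not survive averaging with a forward-backward step, for that update or for any other explicit step with constant coefficients. Comparing the last iterate with earlier ones, as in the proof of Theorem 3.3, is in the spirit of Shamir and Zhang [19].

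**Remark 4.4** Reusing the previous evaluation goes back to Popov [20], and the choice $\alpha_n\sim2/n$ to Sabach and Shtern [21]. Anchored single-call methods with residual $O(1/n)$ for one monotone problem appear in [10–12]. When $C=H$, applying them to $M+Q$ also gives $r(x_n)=O(n^{-1/2})$, but their inner step then involves $A$ and $B$. Theorem 3.5 shows that this coupling is unnecessary. The inner step of (1.5) is still a convex combination of $x_n$ and a value of $T$, and it differs from that of (1.3) only in using a stored value.

**Remark 4.5** We have not determined the exact exponent in Corollary 3.4. Theorem 3.1 does not cover coefficients that vary with $n$ or are chosen adaptively. Its main construction is infinite-dimensional and does not settle the rate in a fixed finite dimension.
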